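\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}[1]{\mathcal{C}^{#1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Id}{\mathrm{Id}}

\title{One periodic threshold or arbitrarily many: a sharp frontier for a seasonal model of \textit{Wolbachia} population replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nadin, Nahmani and Vauchelet express the cheapest instant release achieving population replacement through a threshold periodic solution of a scalar bistable equation. In their \textit{Wolbachia} model, they prove that this solution is unique when only the carrying capacity is seasonal and the two death rates are close. We determine how far uniqueness extends when all the parameters are seasonal. We assume that the equation is bistable on average, that births are nonnegative and that infection does not lower mortality. The cytoplasmic incompatibility rate varies in $[0,\bar s]$, and the relative fecundity of infected individuals in $[r_-,r_+]\subset(0,1)$.

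One explicit inequality between $\bar s$, $r_-$ and $r_+$ separates two regimes. When it holds, the threshold is always unique and the optimal release cost is continuous in the parameters. When it fails, every odd number of interior periodic solutions occurs, and the cost can jump by an arbitrarily large factor. For $\bar s=1$, it fails as soon as $r_-<r_+$. The examples use many changes of season and many generations per period. If instead the equation is required to be bistable at every instant, uniqueness holds whenever the relative fecundity stays in $[r_*,1]$, for an explicit and sharp constant $r_*\approx0.058$.

\paragraph{Keywords:} Bistable differential equation, periodic solutions, Poincar\'e map, optimal control, population replacement, \textit{Wolbachia}

\paragraph{MSC:} 34C25, 34H05, 92D25, 93B05
\end{abstract}

\section{Introduction and main results}

\subsection{Biological motivation}

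Mosquitoes carrying the bacterium \textit{Wolbachia} transmit dengue poorly, and they are released in order to replace wild populations. The infection lowers fecundity and life span. It spreads nonetheless through cytoplasmic incompatibility (CI), which causes matings between infected males and wild females to fail. The proportion of infected individuals thus has a bistable dynamics \cite{BT,APSV}, and a release succeeds if it pushes this proportion beyond a threshold.

In a seasonal habitat, the threshold is a periodic solution. The work \cite{NNV} computes the optimal instant release in terms of the \emph{largest} periodic solution strictly between 0 and 1. It lists three situations where there is no other: small periods and small perturbations, both taken from \cite{Contri}, and separated variables. For \textit{Wolbachia}, uniqueness is proved when the carrying capacity is the only seasonal parameter and the death rates are close enough \cite[Proposition 9 and Lemma 2]{NNV}. A single threshold is also found in a recent seasonal model of competition between two \textit{Aedes} species \cite{NWXZ}.

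Other parameters depend on the season too. Heat weakens CI in some strains \cite{Ross}, and egg quiescence lowers the fecundity of infected females \cite{Lau}. Our objective is to find how much seasonality the uniqueness of the threshold can bear, and what happens to the optimal release beyond that point.

Scalar periodic equations in general can have many periodic solutions. Cubic equations can have any number \cite{LinsNeto}, and their Poincar\'e maps approximate arbitrary increasing maps \cite{Panov}. These constructions choose the coefficients freely, whereas ours are confined by biological constraints. The work closest to our method is \cite{AST}. It obtains universal dynamics for generic semigroups of interval maps in an open class, defined in part by sign conditions on second and Schwarzian derivatives. Its proof perturbs the generators. Here the generators are fixed by the model, and only the order and the durations of the seasons are free.

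\subsection{Differential equation without control}

Fix $T>0$. An \emph{environment} consists of five continuous $T$-periodic functions: the carrying capacity $K>0$, of class $\C1$, the death rates $d_1,d_2>0$ of wild and infected individuals, the CI rate $s\in[0,1]$, and the relative fecundity $r\in(0,1]$ of infected individuals. It is \emph{smooth} if these functions are $\C\infty$. Environments are endowed with the topology of uniform convergence of $(K,K',d_1,d_2,s,r)$.

Let $p$ be the proportion of infected individuals. Throughout the paper we write
$$q:=1-p,\qquad m_i:=d_i+\frac{K'}{K},\qquad D:=q(1-sp)+rp .$$
We study the equation
\begin{equation}\label{ODE}
p'=f(t,p):=\frac{pq\,\bigl(r m_1-m_2(1-sp)\bigr)}{D}.
\end{equation}
This is the equation of \cite[Subsection 4.1]{NNV}, with $r=b_2^0/b_1^0$ and $s=s_h$. The formal large-fecundity reduction carried out there differentiates no parameter except $K$, so it yields the same formula when all of them depend on time. We take \eqref{ODE} as the model.

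Fix $0<r_-\leqslant r_+<1$ and $\bar s\in(1-r_+,1]$, and set
$$\theta:=\frac{1-r_+}{\bar s}\in(0,1).$$
We use the following hypotheses.

\smallskip
\textbf{(H1)} For all $t$, $\;0\leqslant m_1(t)\leqslant m_2(t)$.

\textbf{(H2)} For all $t$, $\;r_-\leqslant r(t)\leqslant r_+$ and $0\leqslant s(t)\leqslant\bar s$.

\textbf{(H3)} $\int_0^T\partial_pf(t,0)\dd t<0$ and $\int_0^T\partial_pf(t,1)\dd t<0$.
\smallskip

In the reduced model, the birth rate per individual is $qm_1+pm_2$. Hence (H1) says that births are nonnegative and that $d_1\leqslant d_2$. Hypothesis (H3) is the bistability on average assumed in \cite{Contri,NNV}. It could not hold together with (H1) and (H2) if $\bar s\leqslant1-r_+$.

The Poincar\'e map $P:p(0)\mapsto p(T)$ is an increasing diffeomorphism of $[0,1]$, and (H3) means that $P'(0)<1$ and $P'(1)<1$. By \emph{periodic solution} we always mean a $T$-periodic solution with values in $(0,1)$. It is \emph{hyperbolic} if $P'(p(0))\neq1$, and it is then attractive or repulsive according as $P'(p(0))<1$ or $P'(p(0))>1$. Under (H3), the fixed points of $P$ in $(0,1)$ form a non-empty compact set. There is therefore a largest periodic solution $p_M^T$, and a solution tends to 1 if and only if it lies above $p_M^T$ (see \cite[Propositions 1 to 3]{NNV}).

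\subsection{Uniqueness of the periodic solution}

\subsubsection{Bistability on average}

Our main result is that everything is decided by the inequality
\begin{equation}\label{U}\tag{$\mathcal U$}
\boxed{\;\frac1{r_-}\leqslant\frac1{1-\theta}+\frac{1-\bar s}{r_+}.\;}
\end{equation}

\begin{theorem}\label{main}
\begin{enumerate}[label=(\roman*)]
\item Assume that \eqref{U} holds. Then every environment satisfying (H1) to (H3) has exactly one periodic solution, which is hyperbolic and repulsive.

\item Assume that \eqref{U} fails, and fix any smooth positive $T$-periodic function $K$. Let $\mathcal E_K$ be the set of smooth environments that satisfy (H1) and (H2), have carrying capacity $K$, and have equal and constant death rates.
\begin{enumerate}[label=(\alph*)]
\item Let $a\in(\theta,1)$ and let $\Psi:[a,1]\to(0,1]$ be of class $\C1$, with $\Psi'>0$ and $\Psi(1)=1$. Then $\Psi$ is a limit in $\C1([a,1])$ of Poincar\'e maps of environments in $\mathcal E_K$.
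\item Let $n\geqslant0$, $\theta<x_1<\dots<x_{2n+1}<1$ and $\eps>0$. Some environment in $\mathcal E_K$ satisfies (H3) and has exactly $2n+1$ periodic solutions $p_1<\dots<p_{2n+1}$. They are hyperbolic, $|p_i(0)-x_i|<\eps$ for all $i$, and $p_2,p_4,\dots,p_{2n}$ are attractive.
\end{enumerate}
\end{enumerate}
\end{theorem}

The interval $(\theta,1)$ cannot be replaced by a larger open interval. Indeed, under (H1) and (H2), a solution starting in $(0,\theta)$ is nonincreasing and not constant.

\begin{remark}
Inequality \eqref{U} holds when $r_-=r_+$. So if $r<1$ is constant, the periodic solution is unique under (H1) and (H3), however $K$, $d_1$, $d_2$ and $s$ vary. In particular, the smallness of $d_2-d_1$ is not needed for the uniqueness in \cite[Lemma 2]{NNV} when $K'/K\geqslant-d_1$. This covers the numerical example of \cite{NNV}, where $|K'/K|\leqslant\pi/12<0.27=d_1$.

For $\bar s=1$, inequality \eqref{U} holds \emph{only} when $r_-=r_+$. For the values $\bar s=0.9$ and $r_+=0.75$ used in \cite{NNV}, it reads $r_-\geqslant195/296\approx0.659$. With these values, and with CI allowed to vary in $[0,0.9]$, a seasonal loss of $12\,\%$ in relative fecundity preserves uniqueness, while a loss of $13\,\%$ allows any number of stable coexistence regimes.
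\end{remark}

\begin{remark}
The examples alternate three fixed seasons, with short smooth transitions. The number of changes of season and the product $d_1T$ depend on the target, and we do not estimate them. The examples show that no bound can be proved beyond \eqref{U}. We do not claim that they describe typical climates.
\end{remark}

\subsubsection{Bistability at every instant}

Among the three seasons just mentioned, one has no CI. Uniqueness is much more robust if $f(t,\cdot)$ is bistable at every time, that is, under the following hypothesis.

\smallskip
\textbf{(H4)} For all $t$, $\;(1-s)m_2<rm_1<m_2$.
\smallskip

It implies (H3). Let us set
$$r_*:=\max_{1/2\leqslant p\leqslant1}\frac{(1-p)^2(2p-1)}{p\,(p^3-2p+2)}\approx0.058 .$$

\begin{theorem}\label{frozen}
\begin{enumerate}[label=(\roman*)]
\item Every environment satisfying (H1), (H4) and $\min r\geqslant r_*$ has exactly one periodic solution, which is hyperbolic and repulsive.
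\item For every $\rho\in(0,r_*)$, some smooth environment satisfying (H1), (H4) and $\min r\geqslant\rho$ has at least three periodic solutions, one of which is attractive.
\end{enumerate}
\end{theorem}

\subsection{Optimal control problem}

A release at rate $u$ adds the term $ug/K$ to \eqref{ODE}, where $g(t,p):=q(1-sp)/D$. As in \cite[Proposition 4]{NNV}, we model the instant release of $C$ individuals into a wild population at time $t_0$ by the jump
$$G\bigl(t_0,p(t_0^+)\bigr)=\frac{C}{K(t_0)},\qquad G(t,p):=\int_0^p\frac{\dd x}{g(t,x)} .$$
Under (H3), the infimum of the amounts that achieve replacement in one release is then
$$C^*:=\min_{t\in[0,T]}K(t)\,G\bigl(t,p_M^T(t)\bigr).$$
This is the optimal cost of \cite[Theorem 1]{NNV}, with $g$ evaluated at the time of release. The same inequality decides whether this cost can be estimated from approximate knowledge of the parameters.

\begin{theorem}\label{cost}
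\begin{enumerate}[label=(\roman*)]
\item If \eqref{U} holds, $C^*$ is continuous on the set of environments satisfying (H1) to (H3).
\item Assume that \eqref{U} fails, and fix a smooth positive $T$-periodic function $K$. There exists $C_0>0$ such that, for every $M>0$, there is a continuous path $(E_\xi)_{0\leqslant\xi\leqslant1}$ of environments in $\mathcal E_K$, all satisfying (H3), with
$$C^*(E_0)\geqslant M\qquad\text{and}\qquad C^*(E_\xi)\leqslant C_0\quad\text{for all }\xi\in(0,1].$$
\end{enumerate}
\end{theorem}

\subsection{Outline of the article}

Section \ref{sec_unique} proves Theorem \ref{main}(i) and Theorem \ref{frozen}. In Section \ref{sec_many}, we show that every Taylor expansion of the Poincar\'e map at $p=1$ can be prescribed when \eqref{U} fails, and we deduce Theorem \ref{main}(ii). Theorem \ref{cost} is proved in Section \ref{sec_cost}.

\section{Uniqueness of the periodic solution}\label{sec_unique}

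In this section, a prime on a function of $p$ denotes the derivative with respect to $p$, at fixed time. We use a classical argument of Dulac type (see for instance \cite{AGG}).

\begin{lemma}\label{dulac}
Assume (H3). Let $w$ be a positive $\C1$ function on $(0,1)$ such that $(f/w)'\geqslant0$ on $(0,1)$ at all times, and $(f/w)'>0$ on $(0,1)$ at some time. Then there is exactly one periodic solution, and it is hyperbolic and repulsive.
\end{lemma}

\begin{proof}
Along a solution, one has $\partial_pf=w\,(f/w)'+\frac{\mathrm d}{\mathrm dt}\log w(p(t))$. For a periodic solution, this gives
$$\log P'(p(0))=\int_0^T\partial_pf\dd t=\int_0^Tw\,(f/w)'\dd t>0 .$$
All the zeros of $P-\Id$ in $(0,1)$ thus have positive slope, so there is at most one. There is at least one by (H3).
\end{proof}

\subsection{Bistability on average, proof of Theorem \ref{main}(i)}

\begin{proof}[Proof of Theorem \ref{main}(i)]
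Set $w_r:=pq/(q+rp)$ and $w:=w_{r_-}$. We fix a time and prove that $(f/w)'\geqslant0$ on $(0,1)$, with strict inequality if $sm_2>0$. This allows us to apply Lemma \ref{dulac}. Indeed, $\partial_pf(t,1)=m_2(1-s)/r-m_1$ is nonnegative when $sm_2=0$, so by (H3) one has $sm_2>0$ at some time.

If $m_2=0$, then $f=0$. We therefore assume $m_2>0$ and set $\delta:=m_1/m_2\in[0,1]$.

\begin{description}
\item[Monotonicity of $f/w_r$.] Since $D=(q+rp)(1-sw_r)$, one has
$$\frac f{w_r}=m_2\,\frac{r\delta-1+sp}{1-sw_r},\qquad
\Bigl(\frac f{w_r}\Bigr)'=\frac{s\,m_2\,H}{(1-sw_r)^2},\qquad H:=1-sw_r+(r\delta-1+sp)\,w_r' .$$
On $(0,1)$, one has $w_r<p$ and $w_r'=(q^2-rp^2)/(q+rp)^2<1$. The quantity $H$ is affine in $(s,\delta)\in[0,1]^2$. Its values at $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ are respectively
$$1-w_r',\qquad1-(1-r)w_r',\qquad(p-w_r)+q(1-w_r'),\qquad\frac{rq(1+p)}{(q+rp)^2}.$$
They are all positive, so $H>0$.

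\item[Points where $f\leqslant0$.] The function $w_r/w=(q+r_-p)/(q+rp)$ is positive and nonincreasing, because $r\geqslant r_-$. At such a point, $(f/w)'\geqslant(w_r/w)\,(f/w_r)'$, and the previous step concludes.

\item[Points where $f>0$.] If such points exist, then $s>0$ and they form the interval $(\vartheta,1)$, where $\vartheta:=(1-r\delta)/s\geqslant\theta$. On this interval $f/w=sm_2/Q$, with the partial fraction decomposition
$$Q:=\frac{D}{(p-\vartheta)(q+r_-p)}=A_0+\frac{A_1}{p-\vartheta}+\frac{A_2}{q+r_-p},\qquad A_1>0 .$$
The function
$$-(p-\vartheta)^2\,Q'=A_1-A_2(1-r_-)\Bigl(\frac{p-\vartheta}{q+r_-p}\Bigr)^2$$
is constant or strictly monotone on $[\vartheta,1]$, and it is positive at $\vartheta$. Since $D(1)=r$ and $D'(1)=r+s-1$, its value at 1 has the sign of
$$-\frac{Q'(1)}{Q(1)}=\frac1{1-\vartheta}+\frac{1-s}r-\frac1{r_-}\geqslant\frac1{1-\theta}+\frac{1-\bar s}{r_+}-\frac1{r_-},$$
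which is nonnegative by \eqref{U}. Hence $Q'<0$ and $(f/w)'>0$ on $(\vartheta,1)$.\qedhere
\end{description}
\end{proof}

\subsection{Bistability at every instant, proof of Theorem \ref{frozen}}

\begin{proof}[Proof of Theorem \ref{frozen}]
Under (H4), one has $f=pq\,\psi$, where $\psi=sm_2(p-\vartheta)/D$ for some $\vartheta\in(0,1)$, and $sm_2>0$. Direct computations give
\begin{equation}\label{identities}
\frac1p-\frac{D'}D=\frac{1-sp^2}{pD},\qquad-\frac1q-\frac{D'}D=\frac{sq^2-r}{qD},\qquad q^2+rp\leqslant D\leqslant1-spq .
\end{equation}
Define
$$\ell(p):=\min\Bigl(\frac1p,\;\frac{1-p^2}{p(1-pq)}\Bigr)>0,\qquad\ell_r(p):=\frac{q^2-r}{q(q^2+rp)} .$$
For $p\leqslant1/2$, one has $\ell_r<1/q\leqslant1/p=\ell$. For $p\geqslant1/2$, the minimum is the second term, and clearing denominators gives
\begin{equation}\label{equiv}
\ell_r(p)\leqslant\ell(p)\iff q^2(2p-1)\leqslant r\,p\,(p^3-2p+2).
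\end{equation}
Thus $\ell_r\leqslant\ell$ on $(0,1)$ if and only if $r\geqslant r_*$.

\begin{description}
\item[Proof of (i).] We claim that $\psi'>\ell\psi$ on $(0,1)$. This is clear at $p=\vartheta$. For $p>\vartheta$, one has $\psi>0$ and, by \eqref{identities},
$$\frac{\psi'}\psi>\frac1p-\frac{D'}D\geqslant\frac{1-sp^2}{p(1-spq)}\geqslant\ell .$$
The last inequality holds because the fraction is monotone in $s\in[0,1]$. For $p<\vartheta$, one has $\psi<0$ and
$$\frac{\psi'}\psi<-\frac1q-\frac{D'}D\leqslant\max(0,\ell_r)\leqslant\ell .$$
The claim follows, and Lemma \ref{dulac} applies with $w:=pq\exp\int_{1/2}^p\ell$.

\item[Proof of (ii).] By \eqref{equiv}, there exists $p_*\in(1/2,1)$ with $\ell(p_*)<\ell_\rho(p_*)$. Take $K\equiv1$ and $s\equiv1$. Let $f_1$ and $f_2$ be the nonlinearities given by $(r,d_1,d_2)=(1-\eps,1,1)$ and $(\rho,\eps,1)$. Their interior zeros are $\eps$ and $1-\rho\eps$. By \eqref{identities}, the value of $f_1'/f_1-f_2'/f_2$ at $p_*$ tends to $\ell(p_*)-\ell_\rho(p_*)<0$ as $\eps\to0$. For a fixed small $\eps$, the function
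$$\bar f:=\frac{f_1}{f_1(p_*)}+\frac{f_2}{|f_2(p_*)|}$$
therefore vanishes at $p_*$ with negative slope.

Follow each $f_i$ in turn for a time $\tau/|f_i(p_*)|$. The resulting map is $\Id+\tau\bar f+O(\tau^2)$ in $\C1$, so for small $\tau$ it has a hyperbolic attractive fixed point near $p_*$. Multiplying both death rates by a constant brings the period to $T$ without changing this map. The fixed point survives a slight mollification of $(r,d_1,d_2)$ in time. The mollified parameters satisfy $\rho\leqslant r<1$ and $0<d_1\leqslant d_2$, which give (H1) and (H4) since $s=1$. As $P'(0)<1$ and $P'(1)<1$, there is another interior fixed point on each side of the attractive one.\qedhere
\end{description}
\end{proof}

\section{Arbitrarily many periodic solutions}\label{sec_many}

In this section, \eqref{U} fails and a smooth carrying capacity $K$ is fixed.

\subsection{Three seasons}

We use the coordinate $y:=q/p\in[0,+\infty)$, in which complete replacement is $y=0$. When $m_1=m_2=m$, equation \eqref{ODE} reads $y'=m\,X_{r,s}(y)$, with
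$$X_{r,s}(y):=-y\,\frac{(r+s-1)-(1-r)y}{r+y-sy/(1+y)} .$$
The denominator is $r+(1-s)y+sy^2+O(y^3)$. We consider three seasons allowed by (H2):
$$(r_1,s_1):=(r_+,\bar s),\qquad(r_2,s_2):=(r_-,0),\qquad(r_3,s_3):=(r_+,1-r_+).$$
Set
$$\beta:=\frac{1-\bar s}{r_+},\qquad\alpha:=\frac\theta{1-\theta}+\beta,\qquad\gamma:=\frac1{r_-}-1 .$$
For suitable constants $\kappa_i>0$, the vector fields $X_i:=\kappa_iX_{r_i,s_i}$ satisfy
\begin{align*}
X_1&=-y+\alpha y^2+(\bar s/r_+-\alpha\beta)\,y^3+O(y^4),\\
X_2&=y-\gamma y^2+\gamma(1+\gamma)\,y^3+O(y^4),\\
X_3&=y^2-y^3+O(y^4).
\end{align*}
The failure of \eqref{U} means exactly that $\gamma>\alpha$. Since $\alpha>\beta\geqslant0$, it follows that
\begin{equation}\label{sum}
X_1+X_2=-u_2y^2+u_3y^3+O(y^4),\qquad0<u_2=\gamma-\alpha<\gamma<u_3 .
\end{equation}
This is the only use we make of the failure of \eqref{U}.

\begin{definition}
Let $\phi_i^\tau$ be the flow of $X_i$. A \emph{word} is a composition $\phi_{i_N}^{\tau_N}\circ\dots\circ\phi_{i_1}^{\tau_1}$, with \emph{letters} $i_j\in\{1,2,3\}$ and \emph{durations} $\tau_j>0$. Its \emph{multiplier} is its derivative at $y=0$, and its \emph{length} is $L:=\sum_j\kappa_{i_j}\tau_j$. It is \emph{long} if $L>T\|K'/K\|_\infty$.
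\end{definition}

Every positive number is the multiplier of a word, since $\phi_1^\tau$ and $\phi_2^\tau$ have multipliers $e^{-\tau}$ and $e^\tau$. In the variable $p$, a word is a diffeomorphism of $[0,1]$.

\begin{lemma}\label{realize}
Let $(R_\xi)$ be a family of long words with the same letters, whose durations depend continuously on $\xi$ in a compact interval. Let $L_\xi$ be their lengths. There are continuous families of environments in $\mathcal E_K$, with death rates $L_\xi/T$, whose Poincar\'e maps are arbitrarily close to $R_\xi$ in $\C1([0,1])$, in the variable $p$, uniformly in $\xi$.
\end{lemma}

\begin{proof}
With $d_1=d_2=L_\xi/T$, the function $m=L_\xi/T+K'/K$ is positive, so (H1) holds. The map $t\mapsto\int_0^tm$ is an increasing diffeomorphism from $[0,T]$ onto $[0,L_\xi]$. Cut $[0,L_\xi]$ into consecutive intervals of lengths $\kappa_{i_j}\tau_j$, and let $(r,s)=(r_{i_j},s_{i_j})$ on the preimage of the $j$-th interval. The Poincar\'e map is then exactly $R_\xi$.

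Extend $(r,s)$ periodically and convolve it with a smooth probability density of small support. Hypothesis (H2) is preserved by convexity, and the result depends continuously on $\xi$. The number of jumps being fixed, $(r,s)$ changes little in $L^1(0,T)$, uniformly in $\xi$. Gr\"onwall's lemma, applied to \eqref{ODE} and to its linearization, concludes.
\end{proof}

\subsection{Prescribing the Taylor expansion}

Let $\J_k$ be the Lie group of polynomials $a_1y+\dots+a_ky^k$ with $a_1>0$, under composition modulo $y^{k+1}$. The \emph{$k$-jet} of a word is its Taylor polynomial of degree $k$ at 0. The $k$-jets of all words form a semigroup $\Sigma_k\subset\J_k$.

\begin{proposition}\label{jets}
Let $k\geqslant3$ and $F\in\J_k$. There are long words $R_c$, indexed by $c$ in a compact neighborhood of $0$ in $\R^k$, with fixed letters and with durations continuous in $c$, such that
\begin{equation}\label{family}
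R_c(y)=F(y)+\sum_{i=1}^kc_iy^i+O(y^{k+1}).
\end{equation}
The derivative of the remainder is $O(y^k)$, and both bounds are uniform in $c$ and in $y\in[0,1]$.
\end{proposition}

\begin{remark}
The first step of the proof is Krener's accessibility argument \cite{Krener}. Half-spaces as the obstructions to controllability on solvable groups go back to \cite{Lawson}. The fact that signs matter only up to order three when cancelling germs is a key observation of \cite{AST}. We prove all that we use.
\end{remark}

\begin{lemma}\label{semigroup}
Let $\Gamma\subset\R^d$ be stable under addition and have non-empty interior. If every nonzero linear form takes a negative value on $\Gamma$, then $\Gamma=\R^d$.
\end{lemma}

\begin{proof}
The convex cone generated by $\Gamma$ lies in no closed half-space, so it is $\R^d$. Take a ball $B(x,\eps)\subset\Gamma$ and write $-x=\sum t_iv_i$, a finite sum with $t_i\geqslant0$ and $v_i\in\Gamma$. For every $n\geqslant1$, $\Gamma$ contains the ball of radius $n\eps$ centered at $nx+\sum\lfloor nt_i\rfloor v_i$. These centers remain bounded as $n\to\infty$.
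\end{proof}

\begin{proof}[Proof of Proposition \ref{jets}]$\;$
\begin{description}
\item[A word of full rank.] By \eqref{sum}, the linear span of $X_1,X_2,X_3$ contains fields vanishing at 0 to order exactly 1, 2 and 3. Since $[y^2\partial_y,y^i\partial_y]=(i-2)y^{i+1}\partial_y$, the Lie algebra they generate contains fields of every order $i\geqslant1$. Composition on the left with $\phi_i^\tau$ is the flow of a right-invariant field $\hat X_i$ on $\J_k$. The $\hat X_i$ and their iterated brackets therefore span every tangent space of $\J_k$.

Consider the map sending the durations of a word to its $k$-jet. Choose letters and positive durations at which its rank is as large as possible. The rank is constant nearby, so a small neighborhood is mapped onto a submanifold. Each $\hat X_i$ is tangent to this submanifold, since otherwise appending the letter $i$ with a short duration would increase the rank. All the brackets are then tangent to it too, so the rank is $k$. In particular, $\Sigma_k$ has non-empty interior.

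\item[Proof that $\Sigma_3=\J_3$.] On the subgroup $\{a_1=1\}$ of $\J_3$, the map
$$\chi=(\chi_1,\chi_2):\;y+a_2y^2+a_3y^3\longmapsto(a_2,\;a_3-a_2^2)$$
is an isomorphism onto $(\R^2,+)$. Let $\Gamma$ be the image under $\chi$ of the words with multiplier 1. It is stable under addition. It has non-empty interior, because an open subset of $\Sigma_3$ can be composed with a word so as to meet $\{a_1=1\}$. Moreover,
$$\chi(\phi_2^\tau\circ\phi_1^\tau)=\tau(-u_2,u_3)+O(\tau^2),\qquad\chi(\phi_3^\tau)=\tau(1,-1),$$
so each of $\chi_1$ and $\chi_2$ takes both signs on words with multiplier 1.

Assume that a linear form $(v_1,v_2)\mapsto\lambda_1v_1+\lambda_2v_2$ is nonnegative on $\Gamma$. Let $\mu>0$, and let $R$, $A$, $B$ be words with multipliers $1$, $\mu$, $1/\mu$. Conjugation by $y\mapsto\mu y$ multiplies $\chi_1$ by $\mu$ and $\chi_2$ by $\mu^2$, while conjugation within $\{a_1=1\}$ preserves $\chi$. Writing $B\circ R^n\circ A=(B\circ A)\circ(A^{-1}\circ R\circ A)^n$, we get
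$$\chi(B\circ R^n\circ A)=\chi(B\circ A)+n\bigl(\mu\chi_1(R),\,\mu^2\chi_2(R)\bigr).$$
Letting $n\to\infty$ gives $\lambda_1\chi_1(R)+\mu\lambda_2\chi_2(R)\geqslant0$. Letting $\mu\to0$ and $\mu\to\infty$ gives $\lambda_1\chi_1(R)\geqslant0$ and $\lambda_2\chi_2(R)\geqslant0$. As $R$ is arbitrary, $\lambda_1=\lambda_2=0$. By Lemma \ref{semigroup}, $\Gamma=\R^2$. Since all multipliers are attained, $\Sigma_3=\J_3$.

\item[Proof that $\Sigma_k=\J_k$ for $k\geqslant4$.] Assume by induction that $\Sigma_{k-1}=\J_{k-1}$. Let $Z_b:=y+by^k$ and $\Gamma_k:=\{b\in\R:Z_b\in\Sigma_k\}$. The $Z_b$ form the kernel of the projection $\J_k\to\J_{k-1}$, so it suffices to prove that $\Gamma_k=\R$. This set is stable under addition. It has non-empty interior, because an open subset of $\Sigma_k$ can be composed with a word so as to meet this kernel.

Let $U:=y+y^2$ and $V:=y+y^{k-1}$. In $\J_k$, one has $VU=Z_{k-3}UV$, and every $Z_b$ commutes with $U$ and $V$. Therefore
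$$V^nU^nV^{-n}U^{-n}=Z_{(k-3)n^2},\qquad U^nV^nU^{-n}V^{-n}=Z_{-(k-3)n^2}.$$
By the induction hypothesis, each of $U^{\pm1}$, $V^{\pm1}$ belongs to $\Sigma_k$ after multiplication by some $Z_b$. Let $b_0$ be the sum of these four numbers $b$. Substituting in the products above shows that $\pm(k-3)n^2+nb_0\in\Gamma_k$ for all $n\geqslant1$. Thus $\Gamma_k$ contains numbers of both signs, and Lemma \ref{semigroup} gives $\Gamma_k=\R$.

\item[Conclusion.] Compose the word of the first step with a long word, and then with a word chosen so that the resulting $k$-jet is $F$. The map from durations to $k$-jets is a submersion at this word. A smooth local right inverse defines the family $R_c$. The bounds on the remainder follow from Taylor's formula, since $R_c(y)$ is smooth in $(c,y)$.\qedhere
\end{description}
\end{proof}

\subsection{Prescribing the Poincar\'e map, proof of Theorem \ref{main}(ii)}

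The first season compresses all the relevant states into a small neighborhood of $y=0$. Proposition \ref{jets} lets us rearrange them there, and the second season expands them again. As in \cite{AST}, the rearrangement is a long composition of maps very close to the identity.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Set $y_a:=(1-a)/a$ and $y_\theta:=(1-\theta)/\theta>y_a$. Until the last step, we regard $\Psi$ as a map of the variable $y\in[0,y_a]$. By Lemma \ref{realize}, part (a) follows if $\Psi$ is a $\C1$ limit of long words.

\begin{description}
\item[Compression and expansion.] One has $X_1<0$ on $(0,y_\theta)$ and $X_2>0$ on $(0,+\infty)$. The functions
$$h_1(y):=y\exp\int_0^y\Bigl(-\frac1{X_1(x)}-\frac1x\Bigr)\dd x,\qquad h_2(y):=y\exp\int_0^y\Bigl(\frac1{X_2(x)}-\frac1x\Bigr)\dd x$$
are smooth increasing diffeomorphisms onto $[0,+\infty)$, defined on $[0,y_\theta)$ and $[0,+\infty)$ respectively. They satisfy $h_i'(0)=1$, $h_1\circ\phi_1^\tau=e^{-\tau}h_1$ and $h_2\circ\phi_2^\tau=e^\tau h_2$. With $\eps=e^{-\tau}\to0$, we obtain, in $\C1$ on compact sets,
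\begin{equation}\label{zoom}
\frac{\phi_1^\tau(y)}\eps=\frac{h_1^{-1}(\eps h_1(y))}\eps\longrightarrow h_1(y),\qquad
\phi_2^\tau(\eps z)=h_2^{-1}\Bigl(\frac{h_2(\eps z)}\eps\Bigr)\longrightarrow h_2^{-1}(z).
\end{equation}
Let $b:=h_1(y_a)$, and let $\Phi:=h_2\circ\Psi\circ h_1^{-1}$ on $[0,b]$.

\item[Reduction to a polynomial flow.] It suffices to treat a $\C1$-dense set of maps $\Phi$. We may first assume that $\Phi$ extends to a smooth increasing diffeomorphism of some $[0,b']$ onto itself, with $b'>b$. The diffeomorphisms $(1-t)\Id+t\Phi$, $0\leqslant t\leqslant1$, form the flow of a smooth field $W(t,z)$ with $W(t,0)=0$. Approximate $\partial_zW$ uniformly by polynomials in $(t,z)$, and integrate from $z=0$. The corresponding flows converge in $\C1([0,b])$.

We may therefore assume that $\Phi$ is the time-one map of $z'=\Pi(t,z)$, where $\Pi$ is a polynomial with $\Pi(t,0)=0$, and that the trajectories starting in $[0,b]$ stay in $[0,b')$ for $t\in[0,1]$. Let $k\geqslant3$ bound the degree of $\Pi$ in $z$.

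\item[An Euler scheme made of words.] Take the family $R_c$ of Proposition \ref{jets} with $F=\Id$, and set $N:=\lceil\eps^{1/2-k}\rceil$. For $0\leqslant j<N$, the coefficients of the polynomial $y\mapsto\frac\eps N\,\Pi(j/N,y/\eps)$ are $O(\eps^{1-k}/N)=O(\eps^{1/2})$. For small $\eps$, they form an admissible index $c^j$. By \eqref{family},
$$\frac1\eps R_{c^j}(\eps z)=z+\frac1N\,\Pi\Bigl(\frac jN,z\Bigr)+O(\eps^k)\qquad\text{in }\C1([0,b']),$$
uniformly in $j$. These maps are the steps of the Euler scheme for $z'=\Pi(t,z)$, and their derivatives are the steps of the Euler scheme for the linearized equation, up to errors of total size $O(N\eps^k)=O(\eps^{1/2})$. By the discrete Gr\"onwall lemma, the word $S_\eps:=R_{c^{N-1}}\circ\dots\circ R_{c^0}$ satisfies $\eps^{-1}S_\eps(\eps\,\cdot)\to\Phi$ in $\C1([0,b])$. Together with \eqref{zoom}, this gives
$$\phi_2^\tau\circ S_\eps\circ\phi_1^\tau\longrightarrow h_2^{-1}\circ\Phi\circ h_1=\Psi\qquad\text{in }\C1([0,y_a]).$$
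These words are long, so (a) is proved.

\item[Counting the periodic solutions.] We return to the variable $p$. Choose $a\in(\theta,x_1)$ and a map $\Psi$ as in (a), with $\Psi(a)<\theta$, such that the zeros of $\Psi-\Id$ are exactly $x_1,\dots,x_{2n+1},1$ and are all simple. Their slopes alternate in sign, starting with a positive one, so $\Psi'(x_{2i})<1$ and $\Psi'(1)<1$.

Take an environment in $\mathcal E_K$ whose Poincar\'e map $P$ is close enough to $\Psi$ in $\C1([a,1])$. Then $P(a)<\theta$, $P'(1)<1$, and $P$ has exactly $2n+1$ fixed points in $[a,1)$, with the required positions and stability. It has none in $[\theta,a]$, where $P\leqslant P(a)<\theta$. It has none in $(0,\theta)$, where $f<0$. Finally $\partial_pf(t,0)=-(1-r)m<0$, so (H3) holds and (b) is proved.\qedhere
\end{description}
\end{proof}

\section{Optimal control problem, proof of Theorem \ref{cost}}\label{sec_cost}

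\begin{proof}[Proof of Theorem \ref{cost}]$\;$
\begin{description}
\item[Continuity under \eqref{U}.] The map $P\in\C1([0,1])$ depends continuously on the environment. By Theorem \ref{main}(i), $P-\Id$ has a unique zero in $(0,1)$, which is simple. This zero thus depends continuously on the environment, and so does $p_M^T$ in the uniform norm. This proves (i).

\item[A fold close to complete replacement.] Assume that \eqref{U} fails, and apply Proposition \ref{jets} with $k=3$ and $F=y-y^3$. For small $\eps>0$ and $\xi\in[-1/2,1/2]$, the family $R_c$ contains a word with 3-jet
$$y-y\bigl((y-\eps)^2+\xi\eps^2\bigr).$$
By Lemma \ref{realize}, there is a continuous path $(E_\xi)$ in $\mathcal E_K$ whose Poincar\'e maps $P_\xi$, written in the variable $y$, have the following property. The function $\Delta_\xi(y):=1-P_\xi(y)/y$, extended by continuity at 0, satisfies
$$\bigl|\Delta_\xi(y)-(y-\eps)^2-\xi\eps^2\bigr|\leqslant M_1y^3+\frac{\eps^2}{100}\qquad\text{for all }y\in[0,1],$$
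with $M_1$ independent of $\eps$ and $\xi$. Fix $y_1\in(0,1]$ with $M_1y_1\leqslant1/100$, and take $\eps<y_1/2$.

On $[2\eps,y_1]$, one has $\Delta_\xi\geqslant y^2\bigl(\frac14-\frac18-\frac1{100}-\frac1{400}\bigr)>0$. On $[0,2\eps]$, the error term is at most $\eps^2/20$. It follows that $\Delta_\xi(0)>0$ for all $\xi$, that $\Delta_{-1/2}(\eps)<0$, and that $\Delta_{1/2}>0$ on $[0,2\eps]$. The first of these facts, together with $\partial_pf(t,0)<0$, gives (H3).

The set of $\xi$ for which $\Delta_\xi$ vanishes somewhere in $[0,2\eps]$ is closed, contains $-1/2$ and does not contain $1/2$. Let $\xi_*<1/2$ be its maximum.

\item[The cost on both sides of the fold.] Since $1/g=1+rp/\bigl(q(1-sp)\bigr)$ lies between $r_-/q$ and $1/q^2$, one has
$$r_-\log\frac1q\leqslant G(t,p)\leqslant\frac pq=\frac1y .$$
For $\xi>\xi_*$, the map $P_\xi$ has no fixed point in $(0,y_1]$. Hence
$$C^*(E_\xi)\leqslant K(0)\,G\bigl(0,p_M^T(0)\bigr)\leqslant\frac{K(0)}{y_1}=:C_0,$$
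and $C_0$ does not depend on $\eps$.

For $\xi=\xi_*$, there is a fixed point in $(0,2\eps]$, so $1-p_M^T(0)\leqslant2\eps$. The lengths of the words $R_c$ are bounded, hence so are the death rates. Thus $|f(t,p)|\leqslant M_2(1-p)$, with $M_2$ independent of $\eps$. Gr\"onwall's lemma gives $1-p_M^T\leqslant2\eps e^{M_2T}$ over the whole period, and therefore
$$C^*(E_{\xi_*})\geqslant r_-\Bigl(\log\frac1{2\eps}-M_2T\Bigr)\min_{[0,T]}K .$$
This exceeds $M$ for $\eps$ small enough. Reparametrizing $[\xi_*,1/2]$ by $[0,1]$ proves (ii).\qedhere
\end{description}
\end{proof}

\begin{thebibliography}{99}

\bibitem{APSV} L. Almeida, Y. Privat, M. Strugarek and N. Vauchelet. Optimal releases for population replacement strategies: application to \textit{Wolbachia}. \emph{SIAM J. Math. Anal.} 51 (2019), 3170--3194.

\bibitem{AGG} M. J. \'Alvarez, A. Gasull and H. Giacomini. A new uniqueness criterion for the number of periodic orbits of Abel equations. \emph{J. Differential Equations} 234 (2007), 161--176.

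\bibitem{AST} M. Asaoka, K. Shinohara and D. Turaev. Degenerate behavior in non-hyperbolic semigroup actions on the interval: fast growth of periodic points and universal dynamics. \emph{Math. Ann.} 368 (2017). arXiv:1506.07279.

\bibitem{BT} N. H. Barton and M. Turelli. Spatial waves of advance with bistable dynamics: cytoplasmic and genetic analogues of Allee effects. \emph{Amer. Nat.} 178 (2011), E48--E75.

\bibitem{Contri} B. Contri. Pulsating fronts for bistable on average reaction-diffusion equations in a time periodic environment. \emph{J. Math. Anal. Appl.} 437 (2016), 90--132.

\bibitem{Krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974), 43--52.

\bibitem{Lau} M.-J. Lau, P. A. Ross and A. A. Hoffmann. Infertility and fecundity loss of \textit{Wolbachia}-infected \textit{Aedes aegypti} hatched from quiescent eggs is expected to alter invasion dynamics. \emph{PLOS Negl. Trop. Dis.} 15 (2021), e0009179.

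\bibitem{Lawson} J. D. Lawson. Maximal subsemigroups of Lie groups that are total. \emph{Proc. Edinburgh Math. Soc.} 30 (1987), 479--501.

\bibitem{LinsNeto} A. Lins Neto. On the number of solutions of the equation $dx/dt=\sum_{j=0}^na_j(t)x^j$, $0\leqslant t\leqslant1$, for which $x(0)=x(1)$. \emph{Invent. Math.} 59 (1980), 67--76.

\bibitem{NNV} G. Nadin, D. Nahmani and N. Vauchelet. Optimal Dirac controls for time-periodic bistable ODEs, application to population replacement. arXiv:2601.08630 (2026).

\bibitem{NWXZ} L. Niu, Y. Wang, X. Xie and B. Zheng. Bistable dynamics and complete classifications of a seasonal competition model between \textit{Aedes aegypti} and \textit{Aedes albopictus}. arXiv:2610.29233 (2026).

\bibitem{Panov} A. A. Panov. On the diversity of Poincar\'e mappings for cubic equations with variable coefficients. \emph{Funct. Anal. Appl.} 33 (1999), 310--312.

\bibitem{Ross} P. A. Ross et al. \textit{Wolbachia} infections in \textit{Aedes aegypti} differ markedly in their response to cyclical heat stress. \emph{PLOS Pathog.} 13 (2017), e1006006.

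\end{thebibliography}
\end{document}
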